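\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{First-Come First-Served User Association with Bernoulli Arrivals Is Whittle Indexable for All Finite-Mean Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Singh, Borkar and Kasbekar showed that user association in a dense millimeter wave (mmWave) network is Whittle indexable when users are identical, service times are geometric, and each base station can carry all the traffic alone. We remove these three restrictions for first-come first-served base stations with Bernoulli arrivals. Users are independent, and each is an arbitrary countable Markov chain with finite mean service time whose state is observed after association. We prove indexability under the average cost criterion at every load, for linear holding costs and for a wider class of growing costs. The resulting index policy is stable exactly when the arrival rate is below the total service capacity. Under discounting, indexability extends to dependent users and to rates that are learned online, provided the service process pauses while the base station is idle. The service order matters: we give a service time distribution for which a round robin base station with linear cost is not indexable.
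\end{abstract}

\section{Introduction}
Because mmWave links are short and easily blocked, mmWave base stations (mBSs) are deployed densely, and an arriving user can usually be served by several of them. The choice among them is the user association problem. Singh, Borkar and Kasbekar~\cite{SBK} treated it as a restless bandit with one arm per mBS. Their main theorem is that each arm is indexable in the sense of Whittle~\cite{Whittle}. This justifies attaching a number to each state of each mBS and sending an arrival to the mBS with the smallest number.

In~\cite{SBK}, a user arrives with probability $p$ in each slot, and a nonempty mBS $i$ loses a user with a fixed probability $r_i$. Thus all users of an mBS are alike, and the time already spent on a file says nothing about the time it still needs. It is also assumed that $p/(1-p)<\min_i r_i$. In practice, users differ in rate and file size, blockages persist over many slots, and a dense network is built because one mBS is not enough. With these features, the state of an mBS is a list of arbitrary length, with one entry per user. Proofs that track a single threshold on the queue length no longer apply.

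We keep the Bernoulli arrivals of~\cite{SBK}. We assume that each mBS serves its users in first-come first-served (FCFS) order, and that a user's attributes become known after it is associated. Our results are as follows.
\begin{enumerate}
\item If users are independent Markov chains on any countable set, with finite mean service time, the average cost problem is Whittle indexable for every $p\in(0,1)$ (Theorem~\ref{thm:main}). The holding cost may be linear, or any cost that satisfies Assumption~\ref{as}. The model of~\cite{SBK} is the case of a one-state chain.
\item Under discounting, user attributes and service outcomes may have any joint law, as long as the service process pauses when the mBS is idle. Costs need only be bounded below and have finite discounted sums (Theorem~\ref{thm:disc}). This covers Bayesian learning of unknown rates.
\item In the setting of Theorem~\ref{thm:main}, the index policy is stable if and only if $p$ is less than the sum of the service rates (Theorem~\ref{thm:stab}).
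\item Theorem~\ref{thm:main} becomes false if FCFS is replaced by round robin, even for linear cost (Theorem~\ref{thm:rr}). The model of~\cite{SBK} cannot distinguish these two orders.
\end{enumerate}
The key fact is that under FCFS, one admission displaces less than one later admission on average, \emph{whatever stationary policy is followed afterwards}. We therefore never need to know the shape of the optimal policy.

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:value} constructs the value function, and Section~\ref{sec:index} proves indexability. Section~\ref{sec:comp} deals with computing the index. Sections~\ref{sec:disc}, \ref{sec:stab} and~\ref{sec:rr} prove the other three results, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:rel}
\subsection{Index Policies for User Association}
The analysis in~\cite{SBK} builds on that of Borkar and Pattathil~\cite{BP} for processor sharing with memoryless jobs. Nalavade, Kasbekar and Borkar~\cite{NKB} extended it to files with a bounded random number of packets and to slots with several transmission opportunities. Chine \emph{et al.}~\cite{Chine} added jamming that is independent across slots. In these extensions the state of an mBS is one integer, the holding cost is linear, and each mBS is assumed able to carry the whole load.

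\subsection{Index Policies for Routing to Parallel Queues}
The single-arm problem is an admission control problem of the kind introduced by Naor~\cite{Naor}. Indexability is known for broad classes of birth--death queues~\cite{NM02}, including queues with general delay costs~\cite{Argon} and with impatient customers~\cite{GKO}. For two-dimensional states, there are results for memoryless servers with setup delays, under conditions on the parameters~\cite{AL}, with observations delayed by one slot~\cite{JNM}, and with observations made only at dispatch~\cite{CM}. Ni\~no-Mora~\cite{NMrev} surveys the area. General service times are common in the index theory of \emph{scheduling}~\cite{SH,Aalto}, where an arm is one job rather than a queue. Dispatching with unknown rates has been studied in terms of regret~\cite{CJWS}.

\subsection{Differences Between This Paper and Prior Work}
We know of no earlier indexability theorem for routing that allows an arbitrary service time distribution with the attained service observed, or a queue of distinguishable users, or a service rate that is being learned. Theorem~\ref{thm:main} contains the main theorem of~\cite{SBK}. It does not contain the mini-slot models of~\cite{NKB,Chine}, in which several users can be served in one slot.

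\begin{remark}
Several of our tools are borrowed. Describing a job by an absorbing Markov chain is standard in scheduling~\cite{SH}. Deducing indexability from the positivity of marginal work is the method of Ni\~no-Mora~\cite{NM01,NM02}; see also~\cite{Whittle,LZ}. The use of first passage to the empty state follows Stidham and Weber~\cite{SW}, and the occupation measure argument in Lemma~\ref{lem:dpe} follows Borkar~\cite{Borkar}. The new steps in the indexability proof are Lemmas~\ref{lem:work} and~\ref{lem:strict}, and the reduction to a bounded equation that needs only first moments.
\end{remark}

\section{Model, Problem Formulation, and Background}\label{sec:model}
\subsection{Model and Problem Formulation}
There are $K$ mBSs. At the start of slot $n$, the controller sees their states and selects one of them; we write $u_n^i=1$ if mBS $i$ is selected and $u_n^i=0$ otherwise. With probability $p\in(0,1)$, independently of everything else, a user then arrives and joins the tail of the selected queue. Finally, every nonempty mBS serves the user at the head of its queue for one slot. Policies are non-anticipating and may be randomized. All the data below may depend on $i$, which we omit when discussing one mBS.

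A user is a Markov chain on a countable set $\Z$ with a substochastic transition matrix. The chain takes one step in each slot in which the user is served, and the user departs when the chain is killed. Its initial state is drawn upon association, with law $\nu_0$ if the mBS is empty and $\nu$ otherwise. These draws and steps are independent across users. Let $m(z)\ge1$ be the mean remaining service time in state $z$, and let $\bar m$ and $\bar m_0$ be the means of $m$ under $\nu$ and $\nu_0$.

For example, taking $z$ to be the attained service gives an arbitrary service time distribution with hidden file sizes. The state may also record the user's rate, its class, its undelivered packets, or a blockage process that runs during its transmission. The law $\nu_0$ allows for the wake-up time of an mBS that sleeps when empty.

The state of the mBS is the list $s=(z_1,\dots,z_x)$ of its users in order of arrival. Its length is $x(s)$, the empty list is $o$, and the expected workload is $w(s)=\sum_j m(z_j)$. Let $S$ be the Markov kernel of one slot of service, with $S(o,o)=1$. Let $A$ and $A_0$ be the kernels that append a user with law $\nu$ and $\nu_0$. Kernels act on functions, so $AS$ means admission followed by service, and $I$ is the identity. The transition kernel under action $u$ is
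\begin{equation}\label{eq:Q}
Q_u=S+pu(A-I)S,
\end{equation}
with $A_0$ in place of $A$ at $o$. Under FCFS, a user who joins a nonempty queue plays no part in the current slot. Hence
\begin{equation}\label{eq:comm}
AS(s,\cdot)=SA(s,\cdot),\qquad s\ne o.
\end{equation}

A slot that starts in state $s$ costs $c(s)$, and admitting a user in that slot costs a further $d(s)$. The goal is to minimize
\[
\limsup_{t\to\infty}\frac1t\sum_{n<t}\sum_{i=1}^K\Ex\big[c_i(s^i_n)+pu_n^id_i(s_n^i)\big]
\quad\text{subject to}\quad\sum_{i=1}^Ku_n^i=1\ \ \forall n.
\]
Let $H(s)$ be the expected holding cost of emptying the mBS from $s$ without admitting anyone. The cost of admitting one last user is
\begin{equation}\label{eq:a}
a(s)=d(s)+(A-I)SH(s)\quad(s\neq o),\qquad a(o)=d(o)+A_0SH(o).
\end{equation}

\begin{assumption}\label{as}
(a) The function $m$ is finite, and $\bar m\le\bar m_0<\infty$.
(b) We have $c,d\ge0$ and $c(o)=0$. Appending a user never lowers $c$, and $x$ is bounded on each set $\{c\le L\}$.
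(c) The functions $H$ and $a$ are finite, and $w$ is bounded on each set $\{a\le L\}$.
\end{assumption}

For the linear cost $c=Cx$ with $C>0$ and $d=0$, we have $a=C(w+\bar m-1)$ off $o$, so (b) and (c) follow from (a). They also follow when $c(s)=\sum_jC(z_j)$ with $C(\cdot)$ between two positive constants, and $d$ is any nonnegative function, such as the probability that the newcomer misses a deadline. The model of~\cite{SBK} has linear cost, a single user state, and departure probability $r$.

We record some consequences. By (b) and \eqref{eq:comm}, $a\ge0$. Off $o$,
\begin{equation}\label{eq:id}
H=c+SH,\qquad w=1+Sw,\qquad (A-I)Sw=\bar m,
\end{equation}
and $A_0Sw(o)=\bar m_0-1$. Let $\tau=\min\{n\ge1:s_n=o\}$. Admissions only append users to those already present, so under any policy
\begin{equation}\label{eq:lower}
H(s)\le\Ex_s\sum_{n<\tau}c(s_n),\qquad w(s)\le\Ex_s\tau,\qquad s\neq o.
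\end{equation}

\subsection{Background on Whittle Index}
Whittle's relaxation imposes the constraint only on average and prices it with a tax $\lambda$ on not being selected. Each mBS then minimizes, on its own, the long-run average of
\[
f_\lambda(s,u)=c(s)+pu\,d(s)+\lambda(1-u).
\]
Let $\rho(\lambda)$ be the optimal average cost. The relative value function is
\begin{equation}\label{eq:V}
V_\lambda(s)=\inf\ \Ex_s\sum_{n<\tau}\big(f_\lambda(s_n,u_n)-\rho(\lambda)\big),
\end{equation}
where the infimum is over stationary policies with $\Ex_s\tau<\infty$. Lemma~\ref{lem:dpe} shows that $\rho(\lambda)$ does not depend on the initial state and that
\begin{equation}\label{eq:dpe}
V_\lambda(s)+\rho(\lambda)=\min_{u\in\{0,1\}}\big[f_\lambda(s,u)+Q_uV_\lambda(s)\big].
\end{equation}
In the model of~\cite{SBK}, this is the dynamic programming equation used there. Let $\Delta_\lambda(s)$ be the bracket at $u=0$ minus the bracket at $u=1$.

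The mBS is \emph{Whittle indexable} if the rejection set $\{s:\Delta_\lambda(s)\le0\}$ shrinks from the whole space to the empty set as $\lambda$ increases. We call it \emph{strictly indexable} if for each $s$ there is a real number $W(s)$ such that $\Delta_\lambda(s)$ has the sign of $\lambda-W(s)$. This implies indexability, and $W$ is the Whittle index. The index policy selects an mBS with the smallest index, breaking ties in a fixed order.

\section{Optimal Policy and Value Function}\label{sec:value}
We have no load condition, so some policies are unstable and there is no Lyapunov function common to all of them. The next two lemmas take its place. By the upper (lower) \emph{frequency} of events $E_n$ we mean the upper (lower) limit of $t^{-1}\sum_{n<t}\Pr(E_n)$.

\begin{lemma}\label{lem:visits}
For each $L>0$ there is $\Gamma(L)<\infty$ such that, under any policy and from any $s\neq o$, the expected number of slots $n<\tau$ with $w(s_n)\le L$ is at most $\Gamma(L)$.
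\end{lemma}
\begin{proof}
Let $\ell=\lceil2L\rceil$. In such a slot, Markov's inequality shows that the users present need at most $\ell$ slots with conditional probability at least $1/2$. Independently, nobody arrives in $\ell$ slots with probability $(1-p)^\ell$. If both events occur, $\tau\le n+\ell$. Cover the slots in question by disjoint blocks of length $\ell$, each starting at the first such slot not yet covered. The mean number of blocks is at most $2(1-p)^{-\ell}$.
\end{proof}

\begin{lemma}\label{lem:tight}
For each integer $L\ge1$ and each $\varepsilon>0$ there is a finite set $\F$ of states such that, under any policy and from any initial state, the events $\{x(s_n)\le L,\ s_n\notin\F\}$ have upper frequency at most $\varepsilon$.
\end{lemma}
\begin{proof}
For the $k$th admitted user, draw in advance two independent trajectories, started from $\nu$ and $\nu_0$. It follows whichever applies. Let $\Z'\subset\Z$ be finite and let $\F$ consist of the lists over $\Z'$ of length at most $L$. Let $\xi_k$ be the total length of the two trajectories of user $k$ if some trajectory of users $k,\dots,k+L-1$ visits $\Z\setminus\Z'$, and let $\xi_k=0$ otherwise. The event in question occurs in at most $\xi_k$ slots that start with user $k$ at the head. At most $t$ users are admitted in $t$ slots, so the expected number of occurrences in that time is at most $w(s_0)+t\,\Ex\xi_1$. By dominated convergence, $\Ex\xi_1\to0$ as $\Z'\uparrow\Z$.
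\end{proof}

We now introduce an auxiliary problem with a real parameter $b$. It ends when the mBS empties, and an admission in state $s$ earns $b-a(s)$. Its optimality equation is
\begin{equation}\label{eq:G}
G(o)=0,\qquad G=SG+p\big(b-a+(A-I)SG\big)^+\quad\text{off }o.
\end{equation}
Call a deterministic stationary policy $u$ \emph{tame} if $u(o)=0$ and $a$ is bounded on $\{u=1\}$. For such a policy let $N^u(s)=\Ex_s\sum_{n\ge0}u(s_n)$. This function is bounded, by Assumption~\ref{as}(c) and Lemma~\ref{lem:visits}.

\begin{lemma}\label{lem:G}
Equation \eqref{eq:G} has a unique bounded solution $G_b$, which is nonnegative and nondecreasing in $b$. There are tame policies $u_b$ such that
\begin{equation}\label{eq:int}
G_{b'}(s)-G_b(s)=p\int_b^{b'}N^{u_\sigma}(s)\,d\sigma,\qquad b<b',
\end{equation}
and $N^{u_\sigma}(s)$ is bounded uniformly over all $s$ and all $\sigma\le b'$.
\end{lemma}
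\begin{proof}
Iterating \eqref{eq:G} $t$ times from $G=0$ gives the largest expected value of $\sum_{n<t\wedge\tau}pu_n(b-a(s_n))$ from each $s\ne o$. The iterates are nonnegative and increase with $t$. They are at most $b^+\Gamma(L)$, where $L$ bounds $w$ on $\{a\le b\}$. Their limit is a bounded solution.

Under a tame policy $u$, finitely many users are admitted, so the chain is absorbed at $o$ almost surely. Its expected reward $J_b^u(s)$ is affine in $b$ with slope $pN^u(s)$. Any bounded solution $G$ satisfies $G\ge pu(b-a)+Q_uG$, and iterating gives $G\ge J_b^u$. Equality holds for the policy that is active at $s\ne o$ exactly when $b-a+(A-I)SG>0$, and this policy is tame because $G$ is bounded. Hence $G=\max_uJ_b^u$ over tame $u$.

This proves uniqueness and shows that $G_b(s)$ is convex and nondecreasing in $b$. If $u_b$ is the maximizing policy just described, then $pN^{u_b}(s)$ is a subgradient, which gives \eqref{eq:int}. For $\sigma\le b'$, the policy $u_\sigma$ is active only where $a\le b'+\sup G_{b'}$, so Lemma~\ref{lem:visits} gives the uniform bound.
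\end{proof}

Define
\begin{equation}\label{eq:delta}
\delta_b=b-a+(A-I)SG_b\quad\text{off }o,\qquad \delta_b(o)=b-a(o)+A_0SG_b(o).
\end{equation}
With $\kappa=1-p+p(\bar m_0-\bar m)>0$, put
\begin{equation}\label{eq:Lambda}
\eta(b)=\frac p\kappa\,\delta_b(o)^+,\qquad\Lambda(b)=p\big(b+\bar m\,\eta(b)\big).
\end{equation}
By Lemma~\ref{lem:G}, each $\delta_b(s)$ is continuous in $b$ and $\eta$ is nondecreasing. Thus $\Lambda$ is an increasing bijection of $\mathbb R$. It converts the parameter of the auxiliary problem into the tax.

\begin{lemma}\label{lem:dpe}
Let $\lambda=\Lambda(b)$ and $\eta=\eta(b)$. Then $\rho(\lambda)=\lambda-\eta$ from every initial state, and $V_\lambda=H+\eta w-G_b$. Equation \eqref{eq:dpe} holds, and every stationary policy that attains its minimum is optimal. For every $s$, $\Delta_\lambda(s)$ has the sign of $\delta_b(s)$.
\end{lemma}
\begin{proof}
Set $\rho=\lambda-\eta$ and $V=H+\eta w-G_b$, and compute $\Delta$ from this $V$.

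\emph{Step 1: the equation.} Equation \eqref{eq:dpe} reads $V=c+\eta+SV-\Delta^+$. Off $o$, by \eqref{eq:a} and \eqref{eq:id},
\[
\Delta=\lambda-pa-p\eta\bar m+p(A-I)SG_b=p\delta_b,
\]
so $c+\eta+SV-\Delta^+=H+\eta w-SG_b-p\delta_b^+=V$. At $o$,
\[
\Delta(o)=\lambda-pa(o)-p\eta(\bar m_0-1)+pA_0SG_b(o)=p\delta_b(o)+(1-\kappa)\eta.
\]
This equals $p\delta_b(o)$ if $\delta_b(o)\le0$, and equals $\eta>0$ otherwise. So $\Delta(o)$ has the sign of $\delta_b(o)$, and $\Delta(o)^+=\eta$, which is the equation at $o$.

\emph{Step 2: stationary policies.} Take a stationary policy with $\Ex_s\tau<\infty$. We claim that
\begin{equation}\label{eq:cycle}
\Ex_s\sum_{n<\tau}\big(f_\lambda(s_n,u_n)-\rho\big)\ge V(s).
\end{equation}
We may assume the left side is finite. Summing the equation of Step~1 up to time $\tau\wedge t$ gives the truncated inequality, with remainder $\Ex_s[V(s_t);\tau>t]$. By \eqref{eq:lower} and the Markov property,
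\[
0\le\Ex_s\big[H(s_t)+\eta w(s_t);\tau>t\big]\le\Ex_s\sum_{t\le n<\tau}\big(c(s_n)+\eta\big)\longrightarrow0.
\]
Since $G_b$ is bounded, \eqref{eq:cycle} follows.

Now suppose the policy attains the minimum. Off $o$ it is active only where $a\le b+\sup G_b$, so the mean number of active slots before $\tau$ is bounded. Off $o$ we also have
\[
c+pud+Q_uH=H+pua,\qquad 1+Q_uw=w+pu\bar m.
\]
Summing these identities bounds the mean of $\sum_{n<\tau}(c+pud)$ by $H(s)$ plus a constant, and $\Ex_s\tau$ by $w(s)$ plus a constant. Both means are finite from $o$ too, since $Q_uH(o)$ and $Q_uw(o)$ are finite. The argument above therefore gives equality in \eqref{eq:cycle}. As $V(o)=0$, the renewal reward theorem shows that the average cost is $\rho$ from every state.

\emph{Step 3: arbitrary policies.} Consider a policy with finite average cost. By Assumption~\ref{as}(b), the upper frequency of $\{x(s_n)>L\}$ tends to $0$ as $L\to\infty$. With Lemma~\ref{lem:tight}, this shows that the time averages of the laws of $(s_n,u_n)$ are tight. Let $\pi$ be a limit point. Its state marginal is invariant under the stationary policy $\pi(u\mid s)$, defined arbitrarily where that marginal vanishes. Since $o$ is accessible from every state, it is positive recurrent under this policy, and $\pi$ is the normalized occupation measure of a cycle from $o$. Then \eqref{eq:cycle} at $o$ gives $\int f_\lambda\,d\pi\ge\rho$. By Fatou's lemma, the original policy has average cost at least $\rho$. Hence $\rho(\lambda)=\rho$, and Step~2 identifies $V$ with \eqref{eq:V}.
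\end{proof}

\section{Whittle Indexability}\label{sec:index}
It remains to show that $\delta_b(s)$ increases with $b$. We state the main step for general kernels, since we use it again in Section~\ref{sec:disc}.

Let $A$ and $S$ be Markov kernels on a countable set. Suppose each state $s$ satisfies at least one of the following conditions.
\begin{itemize}
\item[(C1)] There is a subprobability vector $R(s,\cdot)$ with $(A-I)Sh(s)=R(A-I)h(s)$ for all bounded $h$.
\item[(C2)] $S(s,s)=1$.
\end{itemize}
In our model, \eqref{eq:comm} gives (C1) with $R=S$ off $o$, and (C2) holds at $o$.

Fix $\beta,p\in(0,1]$ and \emph{any} deterministic stationary policy $u$. Let $N_t$ be the expected $\beta$-discounted number of active slots among the first $t$, under the kernels \eqref{eq:Q}. The \emph{marginal work}
\[
g_t=1+\beta p(A-I)SN_t
\]
is the net number of active slots gained by being active now rather than passive.

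\begin{lemma}\label{lem:work}
We have $g_t\ge1-\beta$ for all $t$. At states that satisfy (C1),
\begin{equation}\label{eq:rec}
g_{t+1}=1-\beta R\one+\beta R\big[(1-pu)g_t+pA(ug_t)\big].
\end{equation}
\end{lemma}
\begin{proof}
Conditioning on the first slot gives
\begin{equation}\label{eq:N}
N_{t+1}=\beta SN_t+ug_t.
\end{equation}
Applying $p(A-I)$ to both sides,
\[
p(A-I)N_{t+1}=g_t-1+p(A-I)(ug_t)=(1-pu)g_t+pA(ug_t)-1.
\]
Where (C1) holds, $g_{t+1}=1+\beta R[p(A-I)N_{t+1}]$, which is \eqref{eq:rec}.

Let $s$ satisfy (C2). If $u(s)=0$, the chain stays at $s$ forever. Then $SN_t(s)=N_t(s)=0$, and $g_t(s)=1+\beta pASN_t(s)\ge1$. If $u(s)=1$, then \eqref{eq:N} and $N_t\le N_{t+1}$ give
\[
g_t(s)=N_{t+1}(s)-\beta N_t(s)\ge(1-\beta)N_{t+1}(s)\ge1-\beta.
\]
For the other states we use induction from $g_0=1$: if $g_t\ge0$ everywhere, then \eqref{eq:rec} gives $g_{t+1}\ge1-\beta$.
\end{proof}

Without discounting, this only gives $g_t\ge0$. We can do better in our model.

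\begin{lemma}\label{lem:strict}
For every tame policy $u$, we have $1+p(A-I)SN^u\ge(1-p)^w$.
\end{lemma}
\begin{proof}
Since $u(o)=0$, the kernel $A_0$ is never used, and Lemma~\ref{lem:work} applies with $\beta=1$ and $R=S$. We show by induction that $g_t\ge(1-p)^w$. This holds for $t=0$, and we saw that $g_t(o)\ge1$ for all $t$. Off $o$, by \eqref{eq:rec}, Jensen's inequality and \eqref{eq:id},
\[
g_{t+1}\ge(1-p)Sg_t\ge(1-p)S\big[(1-p)^w\big]\ge(1-p)^{1+Sw}=(1-p)^w.
\]
Finally, $N_t$ increases to the bounded function $N^u$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, the FCFS mBS of Section~\ref{sec:model} is strictly indexable under the average cost criterion, for every $p\in(0,1)$. For each state $s$,
\begin{equation}\label{eq:slope}
\delta_{b'}(s)-\delta_b(s)\ge(1-p)^{w(s)}(b'-b),\qquad b<b'.
\end{equation}
The Whittle index is $W(s)=\Lambda(b(s))$, where $b(s)$ is the unique zero of $b\mapsto\delta_b(s)$.
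\end{theorem}
\begin{proof}
At $o$, \eqref{eq:slope} holds because $G_b$ is nondecreasing in $b$. Off $o$, \eqref{eq:int} and Fubini's theorem give
\[
\delta_{b'}(s)-\delta_b(s)=\int_b^{b'}\big[1+p(A-I)SN^{u_\sigma}(s)\big]\,d\sigma,
\]
and Lemma~\ref{lem:strict} yields \eqref{eq:slope}. So the continuous function $b\mapsto\delta_b(s)$ increases strictly from $-\infty$ to $\infty$. By Lemma~\ref{lem:dpe}, $\Delta_\lambda(s)$ has the sign of $\Lambda^{-1}(\lambda)-b(s)$, which is the sign of $\lambda-\Lambda(b(s))$.
\end{proof}

\section{Computation of Whittle Index}\label{sec:comp}
For a given $b$, the iterates of \eqref{eq:G} from zero increase to $G_b$. The zero $b(s)$ can then be located by bisection, and \eqref{eq:slope} gives the error bound $|b-b(s)|\le(1-p)^{-w(s)}|\delta_b(s)|$. In the following case no search is needed.

\begin{proposition}\label{prop}
Let $c=Cx$, $d=0$ and $\nu_0=\nu$. Let a user's state be its number of undelivered packets, initially distributed as $B\ge1$ with finite mean $\bar B$. Suppose a slot of service delivers $\gamma$ packets, where $\gamma$ is Bernoulli with parameter $r\in(0,1]$ and independent of $B$. The index of a state with $y$ packets in total is
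\[
W=pC\Big(\frac{y+\bar B}{r}-1\Big)+\frac{p^2C\bar B}{(1-p)r^2}\sum_{j=0}^{y-1}(y-j)v_j,
\]
where $v_0=1$ and $v_j=\frac{p}{(1-p)r}\sum_{i<j}v_i\Pr(B-\gamma\ge j-i)$ for $j\ge1$.
\end{proposition}
\begin{proof}
Call the total number of packets the level. At level $j\ge0$, $a$ equals $a_j=C((j+\bar B)/r-1)$. Put $b=a_y$, and let $G$ be the reward of the tame policy that is active at levels $1,\dots,y-1$. It depends only on the level. Rewards are nonnegative and the level falls by at most one per slot. Hence $G$ is nondecreasing, and is constant from level $(y-1)^+$ upwards. So $b-a+(A-I)SG$ is positive at levels $1,\dots,y-1$, and equals $a_y-a_j\le0$ at levels $j\ge y$. Thus $G$ solves \eqref{eq:G}, and $b(s)=a_y$ at level $y$. This settles $y=0$.

For $y\ge1$, run a cycle from $o$ that is active at all levels below $y$, and let $v_j$ be the mean number of its slots that start at level $j$. For $1\le j<y$, steps from $j$ to $j-1$ are as numerous as steps from below $j$ to $j$ or above. Taking means gives the stated recursion. The reward of the cycle is $p\delta_b(o)=p\sum_{j<y}v_j(a_y-a_j)$. Substitute this in \eqref{eq:Lambda}, with $\kappa=1-p$ and $\bar m=\bar B/r$.
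\end{proof}

For $B=1$ we get $v_j=\big(p(1-r)/((1-p)r)\big)^j$. This gives in closed form the index that is computed iteratively in~\cite{SBK}. That special case is the discrete-time counterpart of known birth--death formulas~\cite{Naor,NM02}.

\section{Application of Our Results to Unknown Rates and Dependent Users}\label{sec:disc}
If a rate is unknown, serving a user also yields information, which is kept after the mBS empties. There are then many empty states, and the regeneration used in Section~\ref{sec:value} is lost. Lemma~\ref{lem:work} still applies, and it settles the discounted problem. In this section, $V_\lambda$ is the optimal $\beta$-discounted cost for a one-slot cost $f(s,u)+\lambda(1-u)$ and the kernels \eqref{eq:Q}. The advantage of being active is
\[
\Delta_\lambda(s)=\lambda+f(s,0)-f(s,1)-\beta p(A-I)SV_\lambda(s).
\]

\begin{theorem}\label{thm:disc}
Let $A$ and $S$ be Markov kernels on a countable set such that each state satisfies (C1) or (C2). Let $p\in(0,1]$ and $\beta\in(0,1)$. Let $f$ be bounded below, with finite discounted cost under every policy and from every state. Then the arm is strictly indexable, and $\Delta_{\lambda'}-\Delta_\lambda\ge(1-\beta)(\lambda'-\lambda)$ for $\lambda<\lambda'$.
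\end{theorem}
\begin{proof}
With finitely many actions and costs bounded below, $V_\lambda$ satisfies the Bellman equation, and a stationary policy $u_\lambda$ that attains its minimum is optimal from every state~\cite{Strauch}. Let $\tilde N_\lambda$ be its expected discounted number of active slots. The function $\lambda\mapsto V_\lambda(s)$ is a minimum of affine functions, with supergradient $(1-\beta)^{-1}-\tilde N_\lambda(s)$. Since $A-I$ annihilates constants,
\[
\Delta_{\lambda'}(s)-\Delta_\lambda(s)=\int_\lambda^{\lambda'}\big[1+\beta p(A-I)S\tilde N_\sigma(s)\big]\,d\sigma.
\]
The integrand is bounded. It is at least $1-\beta$, by Lemma~\ref{lem:work} with $t\to\infty$.
\end{proof}

\emph{Dependent users.} Let $Z_k$ be what an FCFS mBS learns on admitting its $k$th user. Let $Y_t$ be what it observes in its $t$th \emph{busy} slot, including whether the user at the head departs. Let these variables take countably many values and have an \emph{arbitrary joint law}, independent of the arrivals. The state is a history $(Z_1,\dots,Z_k;Y_1,\dots,Y_t)$ of positive probability, and $x$ is $k$ minus the number of departures. The kernel $A$ reveals $Z_{k+1}$ according to its conditional law. The kernel $S$ reveals $Y_{t+1}$ if $x\ge1$ and does nothing if $x=0$.

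When $x\ge1$, both $AS$ and $SA$ reveal the pair $(Z_{k+1},Y_{t+1})$ according to its conditional law, so (C1) holds with $R=S$. When $x=0$, (C2) holds. Theorem~\ref{thm:disc} therefore applies. For linear cost no moment condition is needed, since $x$ grows by at most one per slot.

\emph{Unknown rates.} In particular, give the rate $r$ of~\cite{SBK} any prior, and let the $Y_t$ be independent Bernoulli$(r)$ variables given $r$. The index then exists as a function of the queue length and the numbers of successful and failed slots. It accounts for both congestion and the value of learning. At the other extreme, $S=I$ and $p=1$ give the classical bandit and the index of Gittins~\cite{Gittins}.

\emph{Mobile users.} In the model of Section~\ref{sec:model} with $\nu_0=\nu$, let each user behind the head leave the region with probability $\theta$ during a slot of service, independently. Then $AS=\theta S+(1-\theta)SA$ off $o$, so (C1) holds with $R=(1-\theta)S$.

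\section{Stability of the Whittle Index Based Policy}\label{sec:stab}
We return to the average cost model with $K$ mBSs. Since Theorem~\ref{thm:main} allows each mBS to be overloaded on its own, we must ask whether the index policy shares the load well enough. Write $\mu_i=1/\bar m_i$ for the service rate of mBS $i$.

\begin{theorem}\label{thm:stab}
Let every mBS be FCFS and satisfy Assumption~\ref{as}. Under the index policy, the state in which all mBSs are empty is positive recurrent if and only if $p<\sum_i\mu_i$. In that case it is reached almost surely from every state.
\end{theorem}
\begin{proof}
Suppose the mean return time $\ell$ is finite, and let $n_i$ be the mean number of users that mBS $i$ admits in a cycle. Then $\sum_in_i=p\ell$. On average, mBS $i$ works for at least $n_i\bar m_i$ slots. It works for fewer than $\ell$, since the first slot may have no arrival. Hence $p<\sum_i\mu_i$. This argument applies to any policy.

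Now assume $p<\sum_i\mu_i$. Let $T^i$ be the actual remaining service time of the users at mBS $i$. Then $T^i\ge x^i$, and the conditional mean of $T^i$ given the observed history is $w^i$. For an integer $M\ge1$, put $U_M=\sum_i\mu_i(T^i-M)^+$. Let $\iota$ be the selected mBS, and let $B$ be the service time of a user who joins it. Given the history, the mean increment of $U_M$ in one slot is at most
\begin{equation}\label{eq:drift}
D_M=p\mu_\iota\,\Ex\big[B;\,T^\iota+B>M\big]-\sum_i\mu_i\one\{x^i>M\}.
\end{equation}
We always have $D_M\le\bar D:=\max_i\mu_i\bar m_{0,i}$. Choose constants $\theta$, $q\in\mathbb N$ and $\varphi$ with
\[
\theta=\min\Big\{\sum_i\mu_i-p,\ \tfrac12\min_i\mu_i\Big\},\qquad(q-1)\theta\ge\bar D+1,\qquad\varphi=\frac1{2(1+q\bar D)}.
\]

We construct levels $1=M_1<\dots<M_q$. Given $M_k$, let $\F_{i,k}$ be the set of Lemma~\ref{lem:tight} for mBS $i$, with $L=M_k$ and $\varepsilon=\varphi/(Kq)$. If $s^i\in\F_{i,k}$ for some $i$, the smallest index is at most a constant, since these sets are finite. By Theorem~\ref{thm:main}, $W(s)\le\Lambda(b)$ implies $\delta_b(s)\ge0$, and so $a(s)\le b+\sup G_b$. Thus $w^\iota$ is at most a constant $L_k$. As $B$ and $T^\iota$ are conditionally independent,
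\[
\Ex[B;\,T^\iota+B>M]\le\Ex[B;\,B>M/2]+2L_k\Ex B/M.
\]
The law of $B$ is one of at most $2K$ integrable laws. So we can choose $M_{k+1}>M_k$ such that the first term of $D_{M_{k+1}}$ is at most $\frac12\min_i\mu_i$ whenever $s^i\in\F_{i,k}$ for some $i$.

Call a slot \emph{exceptional} if $x^i\le M_k$ and $s^i\notin\F_{i,k}$ for some $i$ and $k$. Such slots have upper frequency at most $\varphi$. Consider a non-exceptional slot with $\max_ix^i>M_q$. If $\min_ix^i>M_k$, no mBS is empty, so $D_{M_k}\le p-\sum_i\mu_i\le-\theta$. If $k\ge2$ and $\min_ix^i\le M_{k-1}$, the choice of $M_k$ gives $D_{M_k}\le-\theta$. At most one $k$ falls under neither case. Hence $\sum_kD_{M_k}\le\bar D-(q-1)\theta\le-1$.

In all other slots this sum is at most $q\bar D$. Since $\sum_kU_{M_k}\ge0$, the other slots have lower frequency at least $1/(1+q\bar D)=2\varphi$. So non-exceptional slots with $\max_ix^i\le M_q$ have lower frequency at least $\varphi$. In these slots the joint state lies in the finite set $\prod_i\F_{i,q}$, which must therefore contain a positive recurrent state.

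The all-empty state is accessible from every state. It thus belongs to the only recurrent class, and that class is positive recurrent. The frequency bound shows that the class is entered with probability at least $\varphi$ from every state, and hence with probability one.
\end{proof}

\section{Round Robin Service for Comparison}\label{sec:rr}
The departures in~\cite{SBK} are motivated by users sharing the bandwidth. With one user state, the service order has no effect on the dynamics. For general users it decides whether an index exists. Under \emph{round robin}, $S$ serves the user at the head for one slot and, unless that user departs, moves it to the tail.

\begin{theorem}\label{thm:rr}
Let $p=0.9$, $c=x$ and $d=0$. Let a user's state be its attained service, capped at $3$. Let the departure probabilities in states $0,1,2,3$ be $1/100$, $1/3$, $1/2$ and $1/M$. For all sufficiently large $M$, the round robin mBS is not Whittle indexable under the average cost criterion.
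\end{theorem}
\begin{proof}
\emph{The admission cost.} Two users with remaining service times $T$ and $T'$, the first ahead of the second, delay each other by $\min(2T-1,2T')$ slots in total. Hence, for $s\ne o$,
\[
a(s)=\bar m-1+\sum_j\psi(z_j),\qquad\psi(z)=\Ex\min(2T_z-1,2T_0'),
\]
where $T_z$ and $T_0'$ are independent remaining service times from states $z$ and $0$. So Assumption~\ref{as} holds and $a\ge0$. The identities \eqref{eq:id} still hold. So does \eqref{eq:lower}, because newcomers only delay those present. Lemma~\ref{lem:tight} is trivial, as $\Z$ is finite. The proofs of Lemmas~\ref{lem:visits}, \ref{lem:G} and~\ref{lem:dpe} use nothing else about the service order. It therefore suffices to find a state at which $\delta_b$ passes from positive to negative as $b$ increases.

The probabilities of reaching state $3$ from states $0,1,2,3$ are $(\ell_0,\ell_1,\ell_2,\ell_3)=(0.33,\frac13,\frac12,1)$. Unless both users reach state $3$, the minimum defining $\psi$ is at most $6$. If both do, it exceeds a geometric variable of mean $M$ by between $0$ and $6$. Thus $\phi_z=\psi(z)/(\ell_0M)$ satisfies $\ell_z\le\phi_z\le\ell_z+O(1/M)$. Subtract $\bar m-1$ from $a$ and $b$, and divide $a$, $b$, $G$ and $\delta$ by $\ell_0M$. This preserves \eqref{eq:G}, and now $a(s)=\sum_j\phi_{z_j}$. For large $M$ we have $\phi_0<\phi_1<0.36$.

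\emph{Reduction to two unknowns.} Let $b\in[\phi_1,0.36]$ and $y=b-\phi_0\in(0,0.03]$. Give $G$ the values $\alpha_0,\alpha_1\in[0,3y]$ at the one-user states $(0)$ and $(1)$, and the value $0$ at $o$. Elsewhere, let $G$ be its expected value on first reaching one of these three states without admissions. Then $0\le G\le3y$. At all other states, $G=SG$ and $a\ge\frac12>0.45\ge b+3y$, so \eqref{eq:G} holds there.

After an admission at $(0)$, and as long as nobody departs, the list runs through $(0,0),(0,1),(1,1),(1,2)$. After an admission at $(1)$, it runs through $(1,0),(0,2),(2,1),(1,3)$. The function $G$ vanishes at $(2)$, $(1,2)$ and $(1,3)$. Accounting for a departure at each step gives
\[
ASG((0))=0.01\alpha_0+0.3366\alpha_1,\qquad ASG((1))=\tfrac13\alpha_0+0.33\alpha_1.
\]
Also $SG((0))=0.99\alpha_1$ and $SG((1))=0$. So at these two states, \eqref{eq:G} reads
\begin{align*}
\alpha_0&=0.99\alpha_1+0.9\,e_0^+, & e_0&=y+0.01\alpha_0-0.6534\alpha_1,\\
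\alpha_1&=0.9\,e_1^+, & e_1&=b-\phi_1+\tfrac13\alpha_0+0.33\alpha_1.
\end{align*}
These equations define a continuous map of $[0,3y]^2$ into itself, which has a fixed point. By uniqueness in Lemma~\ref{lem:G}, any fixed point in this square gives $G=G_b$ and $e_0=\delta_b((0))$.

\emph{The sign change.} Let $b=\phi_1$. If $e_0\le0$, then $\alpha_0=0.99\alpha_1$ and $\alpha_1=0.594\alpha_1$. Both unknowns then vanish and $e_0=y>0$, a contradiction. Hence $\delta_b((0))>0$.

Let $b=0.36$, and take $\alpha_1=0.9(b-\phi_1)/0.406$ and $\alpha_0=0.99\alpha_1$. The second equation holds. As $M\to\infty$, we have $y\to0.03$ and $\alpha_1\to0.024/0.406\in(0.059,0.060)$. So $e_0=y-0.6435\alpha_1$ tends to a limit below $-0.007$. For large $M$ this pair is a fixed point in the square, and $\delta_b((0))<0$.

At state $(0)$, admitting is therefore strictly optimal at one tax, and rejecting is strictly optimal at a larger tax.
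\end{proof}

\section{Conclusions}\label{sec:conc}
With Bernoulli arrivals and FCFS service, the Whittle indexability of user association does not depend on identical users, memoryless service or light load. Under Assumption~\ref{as}, the average cost index exists and its policy is stable at every load below capacity. Under discounting, the index also exists while the service process is being learned. With round robin service, indexability can fail. Our results do not cover users whose rates are known before association, or correlated channels that keep evolving while an mBS is idle. We also do not bound the gap between the cost of the index policy and the optimum.

\end{document}
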